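# A Minimax-Optimal Feedback Principle for *Wolbachia* Releases in an Unknown Ecology

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Wolbachia*-infected mosquitoes are released against dengue in places whose ecology is poorly known. We determine how many insects are needed to guarantee the elimination of the wild adults, and how to release them, when only adult fecundity and mortality are known. The infection is assumed to be life-shortening and perfectly transmitted, with complete cytoplasmic incompatibility. The ecology is any finite compartmental network that acts identically on infected and wild insects. It may be seasonal, density-dependent and non-monotone. From a scalar functional differential equation we construct two constants $k^*$ and $S^*$. Topping up each adult compartment to $k^*$ infected per wild adult succeeds in every such ecology, and uses at most $S^*$ insects per wild insect initially present. From an uninfected state, no deterministic causal policy guarantees a smaller stock over this class, even with full state measurement and larval releases. Under bounded adult migration, frequent impulsive releases based on slightly delayed and noisy counts are nearly optimal.

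## I. Introduction

*Aedes* mosquitoes carrying the bacterium *Wolbachia* transmit dengue poorly, and their deployment has reduced the incidence of the disease [1]. The infection is maternally inherited and sterilizes the matings of infected males with wild females (*cytoplasmic incompatibility*). It also has a fitness cost, so it spreads only above a threshold [2], [3]. A campaign must therefore decide how many insects to produce and when to release them. Adult fecundity and longevity can be measured in the laboratory. The breeding sites, egg banks, competition and seasons of the target area are much harder to know.

Feedback was brought to this problem in [4]. In [5], Bliman asked for release principles that do not depend on the model. One of his two proposals is to keep more than $\mathcal R_U-1$ infected adults per wild adult, where $\mathcal R_U$ is the wild basic offspring number. He validated it on a four-dimensional monotone system. He left open non-monotone models, impulsive releases, measurement delays and the reduction of the release peak.

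For sterile males, the same ratio principle has led to impulsive laws [6], backstepping laws [7], and robust laws with finite total release [8]. For *Wolbachia*, feedback laws that stop in finite time are given in [9] for a model with insecticide resistance. Optimal releases have been studied for known models, both autonomous [10] and periodic [11]. To our knowledge, no earlier result bounds the total release uniformly over ecologies of arbitrary structure, or identifies the best such bound.

We treat the request for a model-free principle as a minimax problem, and solve it for the class of models defined in Section II. Under the biological assumptions of [5], we prove the following.

- A constant-ratio law eliminates the wild adults in every ecology, with a total release bounded by an explicit function of the initial state (Theorem 1). It uses adult counts only and needs no observer.
- This bound is the least that a deterministic causal policy can guarantee, when the number of immature compartments is not limited in advance (Theorem 2).
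- With bounded adult migration, a small sampling period $\tau$, delays shorter than $\tau$ and small relative counting errors $\varepsilon$ raise the bound by $O(\tau+\varepsilon)$ per initial wild insect (Theorem 3).

For the parameters of [5], the optimal ratio is about $1.88$ instead of $44$. A stock of about $2.67$ times the initial wild population always suffices.

Several ingredients are classical. Lemma 1 rests on the data-processing inequality for Csiszár divergences [12], which appears in linear population dynamics as the general relative entropy inequality [13]. The ratio $k^*$ is selected by a smooth-fit condition, as in singular control [14]. The unfavorable ecologies use long-lived stages to outlast bad periods, as in the storage effect [15]. The new point is that one particular divergence between the wild and infected populations is the exact value of the minimax problem.

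Section II presents the models, and Section III the estimates common to all of them. The three theorems are stated and proved in Section IV. Section V evaluates the constants, and Section VI discusses the scope of the results.

**Notations.** We write $|z|_+:=\max\{z,0\}$. For vectors, $|\cdot|$ is the $\ell^1$ norm. The indices $U$ and $W$ refer to uninfected (wild) and infected insects. Unless stated otherwise, $C$ denotes constants that depend only on the four parameters in (2).

## II. Modeling

### A. Model equations

The reference model of [4], [5], written with a capacity parameter $K>0$, is

$$
\begin{aligned}
\dot L_U&=b_U\frac{A_U^2}{A_U+A_W}-\Big(1+\frac{L_U+L_W}{K}\Big)L_U, & \dot A_U&=L_U-\gamma_UA_U,\\
\dot L_W&=b_WA_W-\Big(1+\frac{L_U+L_W}{K}\Big)L_W+u_L, & \dot A_W&=L_W-\gamma_WA_W+u_A .
\end{aligned}\tag{1}
$$

Here $L$ stands for larvae, $A$ for adults, and $b_\eta=\gamma_\eta\mathcal R_\eta$ for $\eta=U,W$. Dividing states and inputs by $K$ gives the case $K=1$. As in [5], we assume throughout that

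$$0<\gamma_U<\gamma_W,\qquad \mathcal R_U>\mathcal R_W>1. \tag{2}$$

We retain from (1) only the adult death and egg-laying terms,

$$F(U,W):=(-\gamma_UU,\,-\gamma_WW),\qquad G(U,W):=\Big(\frac{b_UU^2}{U+W},\ b_WW\Big), \tag{3}$$

with $G(0,0)=0$. Both maps are Lipschitz and positively homogeneous on $\mathbb R_+^2$.

Let $\mathcal L$ and $\mathcal A$ be finite nonempty sets of immature and adult compartments. Compartment $i$ contains $x_i=(U_i,W_i)\in\mathbb R_+^2$, and

$$
\dot x_i=\sum_{j}(m_{ij}x_j-m_{ji}x_i)-\mu_ix_i+(0,u_i)+
\begin{cases}\sum_{j\in\mathcal A}p_{ij}\,G(x_j), & i\in\mathcal L,\\ F(x_i), & i\in\mathcal A.\end{cases}\tag{4}
$$

The $m_{ij}$ are rates of development or migration from $j$ to $i$, with $m_{ii}=0$. The $\mu_i$ are additional death rates. The number $p_{ij}$ is the fraction of the potential eggs of compartment $j$ that is laid in $i$.

**Definition 1.** An *ecology* is a family of nonnegative functions $m_{ij},\mu_i,p_{ij}$ of $(t,x)$ such that

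$$\sum_{i\in\mathcal L}p_{ij}\le1\quad (j\in\mathcal A),\qquad m_{ij}=0\quad(i\in\mathcal L,\ j\in\mathcal A). \tag{5}$$

They are measurable in $t$. On bounded sets of $(t,x)$ they are bounded and uniformly Lipschitz in $x$.

The releases $u_i$ are nonnegative, locally finite measures, so impulses are allowed. We write $|u|:=\sum_iu_i$. Trajectories are left-continuous: $x(t)$ is the state before any impulse at time $t$, and $x(t^+)$ the state after it. Solutions are unique and nonnegative. They are global, because births are bounded by a multiple of the population.

Model (1) is the case of one compartment of each kind, with $m_{AL}=p_{LA}=1$, $\mu_A=0$ and $\mu_L=(L_U+L_W)/K$. The class also contains dormant eggs, any number of larval stages and patches, cannibalism, Ricker-type egg laying and arbitrary weather. No monotonicity is assumed.

In the general model, set $A_U:=\sum_{j\in\mathcal A}U_j$ and $N_0:=\sum_iU_i(0)$. Thus $N_0$ is the initial wild population, immatures included. Let $E:=\sum_{i\in\mathcal A,\,j\in\mathcal L}m_{ij}U_j$ be the wild emergence rate. Summing (4) over $\mathcal A$ and over $\mathcal L$ gives

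$$\dot A_U\le E,\qquad \int_0^TE\,dt\le N_0+b_U\int_0^TA_U\,dt. \tag{6}$$

### B. Hypotheses and admissible policies

Equation (4) contains three biological hypotheses, all present in [5].

∘ 1. Transmission is perfect and incompatibility is complete. Mating is random within each adult compartment, with a fixed sex ratio.

∘ 2. The infection affects adult fecundity and mortality through the known constants in (2).

∘ 3. Every other process treats infected and wild insects alike.

**Definition 2.** Fix the compartments and the initial state. A *causal policy* assigns a release $u$ to each ecology, in such a way that two ecologies that coincide on $[0,t)$ receive the same release on $[0,t)$.

This covers every well-posed deterministic feedback, including those that use the whole past of the state and of the ecology.

### C. Two facts on the reference model

**(F1)** For $\gamma>0$, $\epsilon\ge0$ and $\mathcal R>1+\epsilon$, the system $\dot L=\gamma\mathcal RA-(1+\epsilon+L)L$, $\dot A=L-\gamma A$ is cooperative. All its nonzero nonnegative solutions tend to $(\mathcal R-1-\epsilon)(1,1/\gamma)$. See [5, Section II-C and proof of Theorem 3].

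Put $L_\eta^*:=\mathcal R_\eta-1$ and $A_\eta^*:=L_\eta^*/\gamma_\eta$.

**(F2)** There is $\zeta>0$ with the following property. Let $K=1$, $L_U(0)=0$ and $A_U(0)=1$. If $L_W(0)$, $A_W(0)$ and the total release are each at most $\zeta$, then $(L_U,A_U,L_W,A_W)\to(L_U^*,A_U^*,0,0)$.

To see (F2), note that the Jacobian at this equilibrium is block triangular. Its two blocks have negative traces and determinants $\gamma_U(\mathcal R_U-1)$ and $\gamma_W(\mathcal R_U-\mathcal R_W)$, so it is Hurwitz. Near the equilibrium, a suitable norm $\varrho$ of the deviation therefore satisfies $d\varrho\le-\varrho\,dt/C+C|u|(dt)$. By (F1), the uncontrolled solution from $(0,1,0,0)$ tends to the equilibrium. Gronwall's lemma on a finite interval brings the perturbed solutions close to it, and the differential inequality then gives convergence.

## III. Estimates valid in every ecology

Set

$$\delta:=\gamma_W-\gamma_U,\qquad s:=\frac{\gamma_U}{\delta},\qquad \beta:=\frac{b_W}{b_U},\qquad g(r):=\beta r(1+r).$$

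Adults with infected-to-wild ratio $r$ lay eggs with ratio $g(r)$. As they age, their own ratio decays at rate $\delta$.

### A. A dissipation inequality

Let $\mathcal C$ be the set of bounded, convex, nonincreasing $C^1$ functions on $[0,\infty)$. For $\varphi\in\mathcal C$, define

$$\hat\varphi(U,W):=U\varphi(W/U),\qquad \hat\varphi(0,W):=0,\qquad D_\varphi(x):=\sum_i\hat\varphi(x_i).$$

At a point with $U>0$ and ratio $r$, the differential of $\hat\varphi$ is the *tangent form*

$$\ell_r(U',W'):=\big(\varphi(r)-r\varphi'(r)\big)U'+\varphi'(r)W'.$$

Its first coefficient lies in $[\varphi(r),\varphi(0)]$. Since $\varphi$ is convex and nonincreasing,

$$\ell_r\le\hat\varphi\ \text{ on }\mathbb R_+^2,\quad\text{with equality when } W'=rU'. \tag{7}$$

In particular, $\hat\varphi$ is convex, Lipschitz and positively homogeneous. Introduce the linear operator

$$\mathcal H\varphi(r):=-\delta r\varphi'(r)-\gamma_U\varphi(r)+\frac{b_U}{1+r}\,\varphi(g(r)).$$

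For $z=(U,rU)$, direct computation gives

$$\ell_r(F(z))+\hat\varphi(G(z))=U\,\mathcal H\varphi(r). \tag{8}$$

Write $r_i:=W_i/U_i$. When $U_i=0$, both $\varphi'(r_i)$ and $U_i\mathcal H\varphi(r_i)$ are read as $0$.

**Lemma 1** (Dissipation). *Let $\varphi\in\mathcal C$ be nonnegative. For every ecology, every release and every $T>0$,*

$$D_\varphi(x(T))+\sum_i\int_{[0,T)}\big|\varphi'(r_i(t^+))\big|\,u_i(dt)\ \le\ D_\varphi(x(0))+\int_0^T\sum_{j\in\mathcal A}U_j\,\mathcal H\varphi(r_j)\,dt. \tag{9}$$

*Proof.* Where $U_i>0$, apply the chain rule to $\hat\varphi(x_i)$. The release contributes at most $\varphi'(r_i(t^+))\,u_i(dt)$. At an impulse, this follows from convexity. By (7), the other terms of (4) contribute at a rate of at most

$$\sum_j\big(m_{ij}\hat\varphi(x_j)-m_{ji}\hat\varphi(x_i)\big)-\mu_i\hat\varphi(x_i)+\begin{cases}\sum_{j\in\mathcal A} p_{ij}\,\hat\varphi(G(x_j)),&i\in\mathcal L,\\ \ell_{r_i}(F(x_i)),&i\in\mathcal A.\end{cases}$$

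The function $U_i$ is continuous, and stays positive once it is positive. While $U_i=0$ we have $\hat\varphi(x_i)=0$, and the same bound holds with $\ell_{r_i}(F(x_i))$ read as $0$.

Now sum over $i$. The transfers cancel, and $\hat\varphi\ge0$, (5) and (8) give (9). ∎

The coefficients of the ecology do not appear in (9). It remains to choose $\varphi$.

### B. The critical profile

Let $r_c:=\mathcal R_U/\mathcal R_W-1$, the adult ratio at the coexistence equilibrium of (1). For $r\ge r_c$ one has $g(r)\ge(\gamma_W/\gamma_U)r>r$. With $c:=s\mathcal R_U\beta^{-s}$, define on $[r_c,\infty)$

$$v_0:=1,\qquad v_{n+1}(r):=c\int_r^\infty\frac{v_n(g(\rho))}{\rho(1+\rho)^{1+s}}\,d\rho,\qquad v:=\sum_{n\ge0}(-1)^nv_n,\qquad f(r):=r^{-s}v(r). \tag{10}$$

Since $v_1$ decreases and $g(\rho)\ge\rho$, induction gives $0\le v_n\le v_1^n/n!$. The series thus converges uniformly.

**Lemma 2** (Critical profile). *The function $f$ is smooth, and $f''$ has a largest zero $k^*$, with $k^*>r_c$ and $f'(k^*)<0$. Define*

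$$S^*:=k^*+\frac{f(k^*)}{|f'(k^*)|},\qquad V(r):=\begin{cases}S^*-r,&0\le r\le k^*,\\ f(r)/|f'(k^*)|,&r\ge k^*.\end{cases} \tag{11}$$

*Then $V\in\mathcal C$ is positive, of class $C^2$, and tends to $0$ at infinity. One has $-1<V'<0$ on $(k^*,\infty)$, and*

$$\mathcal HV=0\ \text{ on }[k^*,\infty),\qquad 0<\mathcal HV(r)\le C(k^*-r)\ \text{ on }[0,k^*). \tag{12}$$

*Proof.*

• 1. By (10), $v(\infty)=1$ and

$$w(r):=rv'(r)=c(1+r)^{-1-s}\,v(g(r)).$$

This identity shows that $v$ is smooth, and it is equivalent to $\mathcal Hf=0$ on $[r_c,\infty)$. Differentiation gives

$$
\begin{gathered}
r^{s+1}f'=w-sv,\qquad r^{s+2}f''=rw'-(2s+1)w+s(s+1)v,\\
rw'=-\frac{(1+s)r}{1+r}\,w+\frac{c\,(1+2r)}{(1+r)^{2+s}}\,w(g(r)).
\end{gathered}\tag{13}
$$

At infinity, $w$ and $rw'$ tend to $0$. Hence $f$ and $f'$ tend to $0$, and $f''>0$ for large $r$. Consequently, whenever $f''>0$ on a half-line $(r_0,\infty)$, one has $f>0$ and $f'<0$ on $[r_0,\infty)$.

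• 2. Suppose that $f''$ has no zero in $(r_c,\infty)$. Then $f$ is convex and positive on $[r_c,\infty)$. Using $g(r_c)-r_c=\delta r_c/\gamma_U$ and $b_U/(1+r_c)=\gamma_U\mathcal R_W$, we get

$$\frac{\mathcal Hf(r_c)}{\gamma_U}=\mathcal R_Wf(g(r_c))-\big[f(r_c)+f'(r_c)(g(r_c)-r_c)\big]\ge(\mathcal R_W-1)f(g(r_c))>0.$$

This contradicts $\mathcal Hf=0$. So $k^*$ exists and $V$ has the stated shape. It is $C^2$ because $f''(k^*)=0$.

• 3. On $[k^*,\infty)$ we have $g(r)\ge r$, so $\mathcal HV=0$ there. As $\mathcal HV$ is $C^1$, its derivative also vanishes at $k^*$.

On $[0,k^*]$, $\mathcal HV$ is the sum of an affine function and of $r\mapsto\hat V\big(\frac{b_U}{1+r},b_Wr\big)$. The latter is strictly convex, because $1/(1+r)$ is strictly convex while $\hat V$ is convex and strictly increasing in its first argument. A strictly convex function that vanishes with its derivative at $k^*$ is positive on $[0,k^*)$. It also lies below its chord. This proves (12). ∎

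We shall need strict versions of (12), in both directions.

**Lemma 3** (Upper and lower profiles).

*(a) There is a positive $V^+\in\mathcal C$ such that $\mathcal HV^+(r)\le-1+C|k^*-r|_+$ for all $r\ge0$.*

*(b) $V$ is a pointwise limit of functions $\varphi\in\mathcal C$ such that $-1\le\varphi'<0$, $\varphi(\infty)<0$ and $\inf_{r\ge0}\mathcal H\varphi(r)>0$.*

*Proof.* Put $V_\lambda(r):=V(r/\lambda)$ and $J(\lambda,\rho):=\hat V\big(\frac{b_U}{1+\lambda\rho},b_W\rho\big)$. Then

$$\mathcal HV_\lambda(\lambda\rho)=\mathcal HV(\rho)+J(\lambda,\rho)-J(1,\rho), \tag{14}$$

and $\partial_\lambda J$ is continuous and negative for $\rho>0$. For the constant function $1$, $\mathcal H1(r)=b_U/(1+r)-\gamma_U$ is bounded, and is at most $-\gamma_U/2$ for $r\ge2\mathcal R_U$.

(a) Let $\lambda>1$. For $\rho\ge k^*$, (14) is negative. For $k^*/\lambda\le\rho\le k^*$ and $\lambda\to1$, we have $\mathcal HV(\rho)=o(\lambda-1)$, while $J(1,\rho)-J(\lambda,\rho)$ is at least a positive multiple of $\lambda-1$. So we may fix $\lambda$ with $\mathcal HV_\lambda<0$ on $[k^*,\infty)$.

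For $M$ large, $V^+:=MV_\lambda+2/\gamma_U$ then satisfies $\mathcal HV^+\le-1$ on $[k^*,\infty)$. Since $\mathcal HV^+$ is $C^1$, (a) follows.

(b) Let $0<\lambda<1$. By (12) and (14), $\mathcal HV_\lambda>0$ on $[0,\infty)$. For all small $\sigma>0$, the function $\varphi:=\lambda V_\lambda-\sigma$ therefore satisfies $\mathcal H\varphi\ge\sigma\gamma_U/2$ everywhere. It has the other required properties. Let $\lambda\to1$ and $\sigma\to0$. ∎

## IV. The feedback principle and its optimality

### A. Control by topping up the adults

The principle is to release adults only, in the smallest amounts that keep their ratio at or above $k^*$:

$$
\begin{gathered}
u_i=0\ \text{ for } i\in\mathcal L,\qquad W_j(t^+)\ge k^*U_j(t)\ \text{ for } j\in\mathcal A,\ t\ge0,\\
u_j\ \text{ is carried by }\ \{t:\ W_j(t^+)=k^*U_j(t)\}.
\end{gathered}\tag{R}
$$

This is a Skorokhod reflection [16]. If $d_j$ denotes the right-hand side, without release, of the equation for $k^*U_j-W_j$, then (R) reads

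$$u_j([0,t])=\max_{t'\le t}\Big|\,k^*U_j(0)-W_j(0)+\int_0^{t'}d_j\,\Big|_+ .$$

This map is Lipschitz for the uniform norm, so Picard iteration gives a unique local closed-loop solution. The bound on the total release proved below excludes blow-up. The policy is causal, and consists of an initial impulse followed by a locally bounded release rate.

**Theorem 1** (A stock that suffices in every ecology). *Assume (2). For every ecology and every initial state, law (R) satisfies*

$$|u|([0,\infty))\le D_V(x(0))\le S^*N_0, \tag{15}$$

$$\int_0^\infty A_U\,dt\le CN_0,\qquad \lim_{t\to\infty}A_U(t)=0. \tag{16}$$

*In model (1), every nonzero trajectory tends to the complete infestation equilibrium $K(0,0,L_W^*,A_W^*)$, and the releases stop in finite time.*

*Proof of Theorem 1.*

• 1. Apply Lemma 1 to $V$. The integral on the right of (9) vanishes, by (12). The measure $u_j$ gives no mass to $\{t:W_j(t^+)=0\}$, since $W_j$ stays positive after any release. It is thus carried by times where $U_j>0$ and $r_j(t^+)=k^*$, and there $|V'|=1$. This proves (15), as $V\le V(0)=S^*$.

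• 2. Lemma 1 applied to $V^+$ gives $\int_0^\infty A_U\,dt\le V^+(0)N_0$. By (6), $E$ is integrable and $A_U-\int_0^tE$ is nonincreasing. So $A_U$ has a limit, which must be $0$.

• 3. Consider (1), with $K=1$ after rescaling. From $\dot L_U\le b_UA_U-L_U$ we get $L_U\to0$. On a nonzero trajectory, (R) ensures $A_W(t)>0$ for $t>0$. As in [5], comparison with the system in (F1), for arbitrarily small $\epsilon$, gives $\liminf(L_W,A_W)\ge(L_W^*,A_W^*)$.

Hence $A_W>k^*A_U$ for large $t$, and the releases stop. Comparison from above, with $\epsilon=0$, completes the proof. ∎

**Remark 1.** By (16), the total number of wild eggs ever laid is at most $CN_0$. By dominated convergence, the wild immatures also vanish if every cohort of immatures eventually matures or dies. No law can ensure that the infected population persists in every ecology, since an ecology may kill all mosquitoes. In any adult compartment whose population stays bounded away from zero, the infection frequency tends to $1$ and the releases stop.

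**Remark 2.** For nonnegative $\varphi\in\mathcal C$, $\hat\varphi$ is nondecreasing in $U$ and nonincreasing in $W$. So (9), (15) and (16) remain valid if the true $b_U,\gamma_W$ are smaller, and the true $b_W,\gamma_U$ larger, than the values used to compute $V$. One-sided bounds on the parameters are enough.

### B. No policy guarantees a smaller stock

**Theorem 2** (Minimax optimality). *Assume (2). Let $x^0$ be an initial state and let $0\le S<D_V(x^0)$. One can add finitely many initially empty immature compartments so that the following holds. For every causal policy there is an ecology in which either the policy releases more than $S$, or the infection dies out and $A_U$ tends to a positive limit.*

*This ecology has no adult migration and no additional adult mortality. After a finite time it consists of model (1), for some $K$, and of isolated compartments that die out.*

Together, Theorems 1 and 2 show that the least stock guaranteeing elimination over the whole class is exactly

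$$D_V(x^0)=\sum_iU_i^0\,V(W_i^0/U_i^0).$$

For a *Wolbachia*-free population it equals $S^*N_0$. Neither larval releases nor measurement of the immature stages can lower it.

The proof builds an ecology in which (9) is almost an equality. Eggs with different infection ratios are stored separately, and adult cohorts hardly overlap.

*Proof of Theorem 2.* Truncating the policy when it has released $S$ preserves causality. We may thus assume that it never releases more than $S$, and we show that it fails. Let $Q(t):=S-|u|([0,t))\ge0$ be the remaining stock.

We define the ecology on successive time intervals. By causality, the state at the start of an interval is fixed by the earlier choices, so it can be used to make the next choice. All coefficients not mentioned are zero.

• 1. *Containers.* By Lemma 3(b), choose $\varphi\in\mathcal C$ and $\kappa>0$ with

$$D_\varphi(x^0)>S,\qquad \mathcal H\varphi\ge\kappa,\qquad -1\le\varphi'<0,\qquad \varphi(\infty)<0.$$

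Let $P:=\max\{1,\sup|\varphi|\}$. The tangent forms of $\hat\varphi$ have first coefficient in $[-P,P]$ and second coefficient in $[-1,0)$. As $\varphi$ is negative outside a compact interval, there are finitely many tangent forms $\ell^i$ such that

$$\max\big\{0,\max_i\ell^i(z)\big\}\ge\hat\varphi(z)-\frac{\kappa}{4b_U}\,U\qquad\text{for all } z=(U,W)\in\mathbb R_+^2. \tag{17}$$

Add one empty immature compartment for each of these forms. To each original immature compartment with $U_i^0>0$, attach the tangent form $\ell^i$ at $x_i^0$. Call all these compartments *containers*, and let $q$ be their number. Add one more empty immature compartment, reserved for step 5. Set

$$B:=\sum_{\text{containers}}\ell^i(x_i).$$

There is $\bar r$ such that, for every container, $\ell^i(U,W)>0$ implies $W\le\bar rU$. Let $C_1$ be a common Lipschitz constant of the functions $(\hat\varphi-\ell)\circ G$, where $\ell$ is $0$ or one of the $\ell^i$.

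Put $\kappa':=\kappa/(8\gamma_U)$. Fix $\tau>0$ so small that, with $\theta:=1+C_1\tau$,

$$\theta S<D_\varphi(x^0),\qquad C_1\delta\tau\le\frac\kappa4,\qquad 2P\gamma_U\tau\le\kappa',\qquad e^{-\gamma_U\tau}(1-e^{-1})\ge\frac12 .$$

Then fix a multiple $T$ of $\tau$ so large that

$$\frac{\kappa}{2\gamma_U}\big(1-e^{-\gamma_UT}\big)-Pe^{-\gamma_UT}\ge3\kappa'. \tag{18}$$

None of these choices depends on the policy. We shall follow the quantity $\Phi:=B-\theta Q$.

• 2. *Laying phase.* Consider an adult compartment with content $z=(U,W)$. A laying phase lasts $T$, has no emergence, and is divided into steps of length $\tau$. During the step starting at $t_0$, all eggs go to a container that maximizes $\ell^i(G(z(t_0)))$, and we call its form $\ell$. If none of these values is positive, no eggs are laid and $\ell:=0$.

The function $\Gamma:=(\hat\varphi-\ell)\circ G$ is positively homogeneous, and $\Gamma(z(t_0))\le\frac\kappa4U(t_0)$ by (17). During the step,

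$$z(t)=e^{-\gamma_W(t-t_0)}z(t_0)+\big((1-e^{-\delta(t-t_0)})\,U(t),\ \omega(t)\big),$$

where $0\le\omega(t)\le\bar\omega$, and $\bar\omega$ is the amount released in this compartment during the step. Therefore

$$\Gamma(z(t))\le\Big(\frac\kappa4+C_1\delta\tau\Big)U(t)+C_1\bar\omega\le\frac\kappa2U(t)+C_1\bar\omega .$$

By (8), deaths and egg laying change $B+\hat\varphi(z)$ at the rate

$$U\,\mathcal H\varphi(W/U)-\Gamma(z)\ge\frac\kappa2U-C_1\bar\omega .$$

A release, wherever it is made, lowers $B+\hat\varphi(z)$ by at most its size. By the choice of $\theta$, the quantity $\Phi+\hat\varphi(z)$ thus gains at least $\frac\kappa2\int U\,dt$ over each step.

Let $a$ be the value of $U$ at the start of the phase. Then $U$ decays from $a$ at rate $\gamma_U$, and $\hat\varphi(z)\le Pe^{-\gamma_UT}a$ at the end. With (18), this gives

$$\Phi(\text{end})\ge\Phi(\text{start})+\hat\varphi(z(\text{start}))+3\kappa'a. \tag{19}$$

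If several adult compartments lay at once, the same computation gives (19) with the last two terms summed over them.

Start the ecology with a laying phase for all adult compartments. At its end, $\Phi$ has a value

$$\Phi_0\ge D_\varphi(x^0)-\theta S>0.$$

From then on only one adult compartment is used, with content $z$. The others never lay again.

• 3. *Drought and hatching.* The ecology now runs through cycles, each made of a drought, a hatching phase and a laying phase. Suppose a cycle starts with $\Phi=\Phi_n>0$. Then $B\ge\Phi_n$, so some container $i$ has $\ell^i(x_i)\ge\Phi_n/q$. Its content $(\bar U,\bar W)$ satisfies

$$\bar U\ge\frac{\Phi_n}{qP},\qquad \bar W\le\bar r\,\bar U. \tag{20}$$

Write $z=z'+z''$, where $z'$ counts the survivors among the adults present at the start of the cycle. During the drought, nothing is laid and nothing emerges. It lasts long enough that $|z'|\le\frac12\min\{1,\kappa'/P\}\,\bar U$. During the hatching phase, which lasts $\tau$, container $i$ feeds the adult compartment at rate $1/\tau$.

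Let $a$ be the number of wild adults at the end of the hatching phase. Then

$$a\ge e^{-\gamma_U\tau}(1-e^{-1})\,\bar U\ge\bar U/2.$$

At that time, therefore, $|z'|\le a$ and $|\ell^i(z')|\le\kappa'a$.

Over these two phases, consider $\Phi+\ell^i(z'')$, which starts at $\Phi_n$. Emergence leaves it unchanged. Releases and the deaths of infected adults cannot lower it. The deaths of wild adults lower it by at most $P\gamma_U\tau\bar U\le\kappa'a$. By (7), at the end of the hatching phase,

$$\Phi+\hat\varphi(z)\ge\Phi+\ell^i(z)\ge\Phi_n-2\kappa'a. \tag{21}$$

• 4. *Growth.* The cycle ends with a laying phase. By (19), (20) and (21),

$$\Phi_{n+1}\ge\Phi_n+\kappa'a\ge\Big(1+\frac{\kappa'}{2qP}\Big)\Phi_n .$$

So $\Phi_n$, and with it the cohort size $a$, tends to infinity whatever the policy does.

• 5. *Loss of the infection.* Take $\zeta$ from (F2), and fix $T'>0$ with $(1+2\bar r)e^{-\delta T'}\le\zeta/2$. Stop the cycles just after a hatching phase for which $K:=ae^{-\gamma_UT'}$ satisfies $S\le\zeta K/2$. Then apply a drought of length $T'$.

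At the end of this drought there are $K$ wild adults in the compartment. The infected adults come from $z'$, from $\bar W\le2\bar ra$, or from releases. Their number is at most

$$(1+2\bar r)\,a\,e^{-\gamma_WT'}+S\le\zeta K.$$

The reserved compartment holds no wild insects and at most $S$ infected ones.

From now on, let these two compartments follow (1) with this value of $K$. Give all other immature compartments death rate $1$. After division by $K$, (F2) applies to any use of the remaining stock. Hence the infection dies out and $A_U\to KA_U^*$. ∎

**Remark 3.** No other ratio is optimal. Start from one unit of wild adults and use (R) with $k$ in place of $k^*$.

- If $k>k^*$, the amount spent plus $D_V$ equals $k+V(k)>S^*$ after the first impulse.
- If $k<k^*$, let all eggs accumulate in one empty compartment for one unit of time. Then (9) is an equality, and the same sum equals $S^*+\mathcal HV(k)\int_0^1A_U\,dt>S^*$.

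In both cases, Theorem 2 applied to the state reached gives an ecology in which the law fails or uses more than $S^*$.

### C. Impulsive releases with delayed and noisy counts

Let $t_n:=n\tau$, for a sampling period $\tau>0$. At time $t_n$ one obtains estimates $\tilde U_{jn},\tilde W_{jn}$ of $U_j(t_n),W_j(t_n)$, for $j\in\mathcal A$. Their relative errors are arbitrary, of size at most $\varepsilon$. The law is

$$\text{release }\ \Delta_{jn}:=\big|k^*\tilde U_{jn}-\tilde W_{jn}\big|_+\ \text{ adults in compartment } j,\ \text{ at any one time in }[t_n,t_{n+1}). \tag{S}$$

**Theorem 3** (Near-optimality of sampled releases). *Assume (2) and let $\bar m\ge0$. There are $\varepsilon_0,C>0$, depending only on $\bar m$ and the parameters in (2), with the following property. Let $\tau+\varepsilon\le\varepsilon_0$, and consider any ecology with $\sum_{i\in\mathcal A}m_{ij}\le\bar m$ for all $j\in\mathcal A$. Then law (S) satisfies (16) and*

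$$|u|([0,\infty))\le D_V(x(0))+C(\tau+\varepsilon)N_0.$$

The condition on migration is void when there is one adult compartment. No bound is needed on hatching, development or death rates.

*Proof of Theorem 3.* Take $\varepsilon_0\le1/2$. Fix a multiple $T$ of $\tau$, and put $I:=N_0+\int_0^TA_U\,dt$. Sums over $n$ are restricted to $t_n<T$. Define the deficits $Y_j:=|k^*U_j-W_j|_+$ and $Y:=\sum_{j\in\mathcal A}Y_j$.

• 1. *Effect of the errors.* If $\Delta_{jn}$ or $Y_j(t_n)$ is positive, then $W_j(t_n)\le3k^*U_j(t_n)$. Hence, with all states evaluated at $t_n$,

$$|\Delta_{jn}-Y_j|\le4k^*\varepsilon U_j,\qquad\text{and}\qquad W_j+\Delta_{jn}\le k^*(1+4\varepsilon)U_j\ \text{ if }\Delta_{jn}>0. \tag{22}$$

• 2. *The deficit is small on average.* Between releases, $y_j:=k^*U_j-W_j$ satisfies

$$\dot y_j\le h_j-\Big(\sum_im_{ij}+\mu_j+\gamma_W\Big)y_j,\qquad h_j:=k^*\Big(\sum_im_{ji}U_i+\delta U_j\Big).$$

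So $Y_j$ grows at rate at most $h_j$. A release of size $\Delta$ turns it into $|Y_j-\Delta|_+$.

Put $h:=\sum_{j\in\mathcal A}h_j$, so that $h\le k^*(E+(\bar m+\delta)A_U)$. By (6), $\int_0^Th\,dt\le CI$. For $n\ge1$ and $t\in[t_n,t_{n+1}]$, (22) gives

$$Y(t)\le4k^*\varepsilon A_U(t_{n-1})+\int_{t_{n-1}}^{t_{n+1}}h\,dt .$$

On $[0,\tau]$ we have $Y\le k^*N_0+\int_0^\tau h\,dt$.

Also, $A_U(t_n)\le A_U(t)+\int_{t_{n-1}}^{t_n}E$ for $t\in[t_{n-1},t_n]$, so $\tau\sum_nA_U(t_n)\le CI$. Integrating the bounds on $Y$ yields

$$\int_0^TY\,dt\le C(\tau+\varepsilon)I. \tag{23}$$

• 3. *Elimination.* Lemmas 1 and 3(a) give $\int_0^TA_U\,dt\le CN_0+C\int_0^TY\,dt$. For $\varepsilon_0$ small, (23) then implies $I\le CN_0$, uniformly in $T$. Property (16) follows as in Theorem 1.

• 4. *Total release.* Let $\Pi_j(t)$ be the amount decided for compartment $j$ but not yet released. Let $\bar x$ be obtained from $x$ by adding $\Pi_j$ to $W_j$, for $j\in\mathcal A$. Then $\bar x$ solves (4), with the coefficients evaluated along $x$, under three inputs:

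- the impulses $\Delta_{jn}$, made at the times $t_n$;
- the nonnegative release rates $(\mu_j+\gamma_W)\Pi_j$;
- an additive error of norm at most $C\sum_j\Pi_j$, coming from the migration and egg-laying terms.

Since $\hat V$ is Lipschitz, the proof of Lemma 1 applies to $V$ and $\bar x$. The error adds to the right of (9) at most

$$C\int_0^T\sum_j\Pi_j\,dt\le C\tau\sum_{j,n}\Delta_{jn}.$$

By (22), $|V'|\ge1-C\varepsilon$ just after each impulse of $\bar x$. By (12), the integrand on the right of (9) is at most $CY$. Thus

$$\big(1-C(\tau+\varepsilon)\big)\sum_{j,n}\Delta_{jn}\le D_V(x(0))+C\int_0^TY\,dt\le D_V(x(0))+C(\tau+\varepsilon)N_0 .$$

Decrease $\varepsilon_0$ if necessary, use $D_V(x(0))\le S^*N_0$, and let $T\to\infty$. ∎

## V. Size of the constants

The ratio required in [5] grows linearly with the offspring number. The optimal ratio grows only as a power of it, whose exponent is the fraction of adult lifespan lost to the infection.

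**Proposition 1** (High fecundity). *Fix $\gamma_U<\gamma_W$ and $\mathcal R_W/\mathcal R_U<1$. As $\mathcal R_U\to\infty$,*

$$k^*\sim\Big(\frac{2(2s+1)}{s+1}\,\beta^{-s}\,\mathcal R_U\Big)^{1-\gamma_U/\gamma_W},\qquad S^*\sim\frac{2(s+1)^2}{s(2s+1)}\,k^*.$$

*Proof.* The numbers $s,\beta,r_c$ are fixed and $c\to\infty$. Put $\xi:=cr^{-1-s}$, and restrict $\xi$ to an arbitrary interval $(0,\xi_0]$. Since $g(r)\ge\beta r^2$, we have $v_1(g(r))=O(1/c)$. Hence $v(g(r))\to1$ and $w(g(r))\to0$ uniformly. By (13), uniformly in $\xi$,

$$w=\xi(1+o(1)),\qquad v\to1-\frac{\xi}{1+s},\qquad r^{s+2}f''\to s(s+1)-2(2s+1)\xi .$$

So the value of $\xi$ at $k^*$ tends to $\frac{s(s+1)}{2(2s+1)}$. To conclude, use $\frac1{1+s}=1-\frac{\gamma_U}{\gamma_W}$ and the identity $S^*/k^*=1+v/(sv-w)$, evaluated at $k^*$. ∎

The parameters of [5] are $\mathcal R_U=45$, $\mathcal R_W=34.2$ and, to four decimals, $\gamma_U/\gamma_W=0.8$. They give $s=4$, $\beta=0.95$, $c\approx221$ and $v_1(r)=c\sum_{n\ge5}(1+r)^{-n}/n$.

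Evaluating (10) and (13) numerically gives $r^6f''\approx-0.19$ at $r=1.87$ and $r^6f''\approx0.15$ at $r=1.88$, with positive values beyond. Hence

$$k^*\approx1.88,\qquad S^*\approx2.67.$$

| Level | Infected per wild adult | Infection frequency |
|---|---|---|
| Coexistence equilibrium of (1) | $0.32$ | $24\%$ |
| Minimax law (R) | $1.88$ | $65\%$ |
| Principle of [5] | above $44$ | above $97.7\%$ |

At the *Wolbachia*-free equilibrium used in [5], $A_U\approx55.4$ and $N_0\approx99.4$. Law (R) releases about $104$ units at once, and at most about $265$ in all, whatever the ecology turns out to be. These numerical values play no role in the proofs.

## VI. Concluding remarks

Within the class (4), the search for a model-free release principle has an exact answer. Holding the adult ratio at or above $k^*$ is minimax-optimal, and the stock it requires is a Csiszár divergence between the wild and infected populations. Convexity takes over the role that monotonicity plays in [5].

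The optimality is a worst-case statement. The ecologies of Theorem 2 use many containers, fast hatching, long droughts and a large final capacity. For a known model, or a class in which these features are limited, a smaller stock may suffice. Theorem 3 requires a small sampling period and small errors, and we have not computed its constants.

Incomplete incompatibility, imperfect maternal transmission, immigration of wild insects from outside the network and infection costs in the immature stages are not covered. The minimax problem in those settings remains open.
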